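# How Precisely Must a Fairness Metric Be Known?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of small additive errors in the similarity metric on the fair classification framework of Dwork, Hardt, Pitassi, Reingold and Zemel. Outcome distributions are compared in total variation, distances obey the triangle inequality, and losses lie in $[0,1]$. With two outcomes, changing every distance by at most $\delta$ changes the optimal fair loss by at most $\delta$. We construct a population of at most $n$ individuals, with three outcomes, in which the change is at least $\frac1{36}\min\{1,\delta\sqrt n\}$. Our main theorem shows that this example locates the worst-case threshold: if $\delta\sqrt n\to0$, then every classifier that is fair up to $\delta$ is uniformly close to an exactly fair one, for every metric and any number of outcomes. The same threshold governs fair affirmative action between two groups that can be coupled within distance $\delta$. With many outcomes and large groups, the guarantee of Dwork et al. for affirmative action cannot be improved by any constant factor, however close the groups are.

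## 1 Introduction

In this work, we ask whether an almost fair classifier is close to a fair one. Dwork et al. [DHPRZ12] call a randomized classifier fair if it is Lipschitz: the outcome distributions of individuals $x,y$ are within statistical distance $d(x,y)$, where $d$ is a task-specific metric. They find the best such classifier with a linear program, the *Fairness LP*. They also expect that the metric in use will only approximate the right one.

Suppose that a regulator revises the metric and no distance moves by more than $\delta$. A classifier that was fair now violates each constraint by at most $\delta$. One would hope to restore fairness by a small adjustment, at little cost in utility. With three or more outcomes, this turns out to depend on the size of the population.

### 1.1 Key Elements of Our Results

**Three outcomes amplify errors.** For yes/no decisions, a classical argument restores fairness at cost $\delta$. In Section 3 we give a three-outcome example where the cost is at least $\frac1{36}\min\{1,\delta\sqrt n\}$. Its metric is the $\ell_1$ distance on three attributes. With enough outcomes and individuals, an arbitrarily small change of metric can raise the optimal loss from nearly $0$ to nearly $1$.

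**Precision $o(n^{-1/2})$ always suffices.** In Section 4 we prove that a classifier that is fair up to $\delta$ can be made exactly fair by moving each individual's distribution by at most
$$\epsilon+C_\epsilon\,\delta\sqrt n .$$
Here $\epsilon>0$ is arbitrary and $C_\epsilon$ depends on nothing else. Thus neither more outcomes nor a more complicated metric moves the threshold found in the three-outcome example.

**The limits of fair affirmative action.** Dwork et al. extend a fair classifier from a group $T$ to a protected group $S$, obtaining statistical parity and fairness within each group. They bound the average violation across groups by a constrained Earthmover distance $d_{\mathrm{EM+L}}(S,T)$. Their results on parity suggest that the ordinary Earthmover distance might suffice. In Section 5 we show that it does for two outcomes and does not for three. For groups that can be coupled within distance $\delta$, and three or more outcomes, the worst-case violation vanishes exactly when $\delta\sqrt{|S|}\to0$.

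### 1.2 Discussion: The Assumptions

All of our results concern total variation. We do not treat the relative $\ell_\infty$ metric of [DHPRZ12]. Our upper bounds use the triangle inequality, which their basic framework does not require.

Our bounds match in the location of the threshold, but not in the rate at which the cost vanishes below it. The constant $C_\epsilon$ produced by the proof is very large, and we do not track it.

Additive error is the difficult case. If distances change by a factor of $1+\epsilon$, mixing with a fixed distribution restores fairness at cost $\epsilon$.

### 1.3 Related Work

Additive slack appears already in [DHPRZ12, Remark 5.1]. It is part of the relaxations of Rothblum and Yona [RY18] and of Kim, Reingold and Rothblum [KRR18]. Ilvento [Ilv20] learns metrics that overestimate distances by a small additive amount, and notes that this amount can be subtracted. Our example shows that any method of removing the slack may cost a constant in utility. The two-outcome case follows from McShane's envelope [McS34]; see Shah [Sha26] for a recent use of envelopes to repair classifiers.

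In metric geometry, the closest subject is *almost extension*. Bourgain [Bou87] treats domains that are normed spaces, and Naor [Nao21] proves nearly matching lower bounds. The failure of uniform Lipschitz approximation in high dimension is classical [BL00], and our many-outcome example adapts Lindenstrauss's reduction to linear projections [Lin64]. Our setting has an arbitrary finite domain and allows essentially no loss in the Lipschitz constant. We know of no earlier determination of the threshold in this setting, even for three outcomes.

The upper bound draws on two lines of work. The first shows that matrix-valued measures with small divergence and high rank cannot concentrate on thin sets [DR16, ADHR19]. We use the heat-flow and entropy method of Gennaioli and Rindler [GR26], in the form developed by De Philippis, Gennaioli, Pigati and Rindler [DGPR26]. Their theorem assumes that all averages of the matrix field have high rank. Ours need not, so we add a selection step. The second line is the gluing of Lipschitz maps along random partitions [CKR04, FRT04, LN05]. We combine a multiscale partition with the uniform approximation property of $\ell_1$ [PR75] to remove the dependence on the number of outcomes.

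## 2 Formulation of the Problem

Let $(V,d)$ be a finite metric space of *individuals* and let $A$ be a finite set of *outcomes*. A *classifier* is a map $M\colon V\to\Delta(A)$. On $\mathbb R^A$ we use the norm $\|v\|=\frac12\sum_a|v_a|$, so that $\|p-q\|$ is the total variation distance.

**Definition 2.1 (Slack).** A map $f$ from $V$ to a normed space has *slack* $\delta$ if
$$\|f(x)-f(y)\|\le d(x,y)+\delta\qquad\text{for all }x,y\in V.$$
It is *$c$-Lipschitz* if $\|f(x)-f(y)\|\le c\,d(x,y)$ for all $x,y$, and *Lipschitz* if $c=1$.

An *instance* also specifies a loss $L\colon V\times A\to[0,1]$. With $x$ uniform in $V$, put
$$\mathrm{loss}(M)=\mathbb E_{x}\,\mathbb E_{a\sim M(x)}L(x,a),\qquad \mathrm{opt}(d)=\min\{\mathrm{loss}(M): M\text{ is Lipschitz}\}.$$
We write $d+\delta$ for the metric obtained by adding $\delta$ to all nonzero distances. Thus $\mathrm{opt}(d+\delta)$ is the least loss of a classifier with slack $\delta$.

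**Useful Facts.** The first fact is immediate from the definitions, and it settles the case of two outcomes.

**Fact 2.1 ([McS34]).** *If $f\colon V\to\mathbb R$ has slack $\delta$, then $g(x)=\min_y(f(y)+d(x,y))$ is Lipschitz, $f-\delta\le g\le f$, and $g\ge\min f$.*

The second lets us work outside the simplex.

**Fact 2.2.** *Let $g$ be a $(1+\epsilon)$-Lipschitz map into the affine hull of $\Delta(A)$. There is a Lipschitz classifier $M$ with $\|M(x)-p\|\le\|g(x)-p\|+\epsilon$ for all $x\in V$ and $p\in\Delta(A)$.*

*Proof.* For $v$ in the affine hull let $R(v)=(v-\tau\mathbf 1)_+$, with $\tau=\tau(v)$ chosen so that $R(v)\in\Delta(A)$. This map fixes $\Delta(A)$. If $\tau(v)\ge\tau(v')$, then $(R(v)-R(v'))_+\le(v-v')_+$ coordinatewise. The norm of a zero-sum vector is the sum of its positive entries, so $R$ does not increase distances. Take $M=(R\circ g+\epsilon p_0)/(1+\epsilon)$ for a fixed distribution $p_0$. ∎

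## 3 Almost fair can be far from fair

### 3.1 Example: Three outcomes

Each individual has a score in three subjects and is to be placed in one of them. The vendor wishes to avoid placing a high-scoring individual in her weakest subject.

**Theorem 3.1.** *For every $n\ge4$ and $\delta>0$ there is an instance with at most $n$ individuals and three outcomes such that*
$$\mathrm{opt}(d)-\mathrm{opt}(d+\delta)\ge\tfrac1{36}\min\{1,\delta\sqrt n\}.$$

*Proof.* Put $N=\lfloor\sqrt n\rfloor-1\ge\sqrt n/3$ and $\lambda=\min\{6\delta,1/N\}$. Let $V_0$ and $V_1$ consist of the vectors in $\mathbb Z_{\ge0}^3$ with coordinate sum $N-1$ and $N$, respectively. Their union $V$ has $(N+1)^2$ elements. Define
$$d(x,y)=\tfrac\lambda2\|x-y\|_1 .$$
Let $L(y,i)=1$ if $y\in V_1$ and $y_i=\min_jy_j$. All other losses are zero.

Consider the classifier
$$f(x)=\lambda x+\tfrac13(1-\lambda\|x\|_1)\mathbf 1 .$$
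It preserves distances within each layer. If $x\in V_0$ and $y\in V_1$, then $v=y-x$ has a coordinate that is at least $1$, so $\|v-\frac13\mathbf 1\|_1\le\|v\|_1+\frac13$. Since $f(y)-f(x)=\lambda(v-\frac13\mathbf 1)$, the classifier has slack $\lambda/6\le\delta$.

Put $w(x)=1+\min_ix_i$. For a classifier $M$ define
$$\Phi(M)=\sum_{x\in V_0}w(x)\sum_{i=1}^3\big(M_i(x+e_i)-M_i(x)\big).$$
For $y\in V_1$ we have $w(y-e_i)=w(y)-L(y,i)$, and this number is zero when $y-e_i\notin V_0$. Collecting terms gives
$$\Phi(M)=\sum_{y\in V_1}w(y)-\sum_{x\in V_0}w(x)-|V|\cdot\mathrm{loss}(M).$$
Each difference $M_i(x+e_i)-M_i(x)$ is at most $\lambda/2$ if $M$ is Lipschitz, and equals $2\lambda/3$ if $M=f$. Hence every Lipschitz $M$ satisfies
$$\mathrm{loss}(M)-\mathrm{loss}(f)\ge\frac{\lambda}{2(N+1)^2}\sum_{x\in V_0}w(x).$$
Counting the points of $V_0$ with minimum at least $j$, we get
$$\sum_{x\in V_0}w(x)=\sum_{0\le j\le(N-1)/3}\binom{N+1-3j}2\ge\frac13\binom{N+2}3 .$$
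The difference in loss is therefore at least $\lambda N/36\ge\frac1{36}\min\{1,\delta\sqrt n\}$. ∎

Duplicating an outcome gives the same bound for any larger number of outcomes.

### 3.2 Example: Many outcomes

With many outcomes, almost all utility can be lost. This remains true if the Lipschitz constant is relaxed by a large factor.

**Theorem 3.2.** *Let $0<\epsilon<1$, $\beta=\epsilon/6$, $m\ge6/\beta^2$ and $\delta>0$. There is a finite instance with $m$ outcomes such that*
$$\mathrm{opt}(d+\delta)\le\epsilon\qquad\text{and}\qquad\mathrm{opt}(\beta^4\sqrt m\cdot d)\ge1-\epsilon .$$

*Proof.* We first describe a continuous population. An individual has a uniformly random aptitude vector $x\in[0,1]^m$. For each $\sigma\in\{\pm1\}^m$ she has a score
$$y_\sigma=\lambda\langle\sigma,x\rangle+z_\sigma,\qquad\lambda=1/(m\beta^3),$$
where the $z_\sigma$ are independent and uniform in $[0,\delta]$. The distance is $d=\|y-y'\|_\infty$, so $\lambda\|x-x'\|_1\le d+\delta$. Fix a continuous $\psi\colon[0,1]\to[0,1]$ that vanishes on $[0,1-2\beta]$ and equals $1$ on $[1-\beta,1]$. Outcome $a$ has loss $1-\psi(x_a)$.

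Let $v_a=(x_a-1+\beta)_++\beta^3$ and $f=v/\|v\|_1$. Since $\|v\|_1\ge m\beta^3$, we have $\|f(x)-f(x')\|\le\lambda\|x-x'\|_1$. Thus $f$ has slack $\delta$. The sum $\sum_a(x_a-1+\beta)_+$ has mean $m\beta^2/2$ and variance at most $m\beta^3/3$. By Chebyshev's inequality it is at least $m\beta^2/4$ with probability at least $1-\beta$, and then the loss is at most $4\beta$. So $f$ has expected loss at most $5\beta<\epsilon$.

Now let $G$ be a $c$-Lipschitz classifier on the convex body of score vectors, with $c=\beta^4\sqrt m$. Almost everywhere its derivative satisfies $\|DG\,u\|_1\le2c\|u\|_\infty$. For uniform $\xi\in\{\pm1\}^m$, put $u^\xi_\sigma=\operatorname{sign}\langle\xi,\sigma\rangle$. By symmetry, $\mathbb E[\xi_au^\xi_\sigma]=\kappa\sigma_a$ with $\kappa=\frac1m\mathbb E|\sum_a\xi_a|$. Comparing second and fourth moments gives $\kappa\ge1/\sqrt{3m}$. Therefore
$$\sum_a\Big|\frac{\partial G_a}{\partial x_a}\Big|=\frac\lambda\kappa\sum_a\big|\mathbb E[\xi_a(DG\,u^\xi)_a]\big|\le\frac{2c\lambda}\kappa\le2\sqrt3\,\beta .$$
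Let $\bar\psi=\int_0^1\psi\le2\beta$ and $\tau(s)=\int_s^1(\psi-\bar\psi)$. Then $|\tau|\le1$, and $\tau$ vanishes at both endpoints. Integration by parts yields
$$\mathbb E\sum_a\psi(x_a)G_a=\bar\psi+\mathbb E\sum_a\tau(x_a)\frac{\partial G_a}{\partial x_a}<6\beta=\epsilon .$$
So $G$ has expected loss greater than $1-\epsilon$.

To obtain a finite instance, take an infinite independent sample. Almost surely the score vectors are distinct and dense, and the empirical distributions converge weakly. On all long enough prefixes, $f$ has loss at most $\epsilon$. Suppose that infinitely many prefixes admit a $c$-Lipschitz classifier with loss below $1-\epsilon$. A diagonal subsequence converges at every sample point, and the limit extends to a $c$-Lipschitz classifier $G$ on the body. By equicontinuity and compactness, the convergence is uniform over the prefixes. Then $G$ has expected loss at most $1-\epsilon$, a contradiction. ∎

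## 4 Small loss below the threshold

We now show that Theorem 3.1 has the right threshold.

**Theorem 4.1.** *For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. Let $(V,d)$ be any $n$-point metric space, let $A$ be any finite set, and let $f\colon V\to\Delta(A)$ have slack $\delta$. Then some Lipschitz classifier $M$ satisfies*
$$\max_{x\in V}\|M(x)-f(x)\|\le\epsilon+C_\epsilon\,\delta\sqrt n .$$

The nearest such $M$ can be computed by a linear program. Put $\omega(u)=\inf_{\epsilon>0}(\epsilon+C_\epsilon u)$, so that $\omega(u)\to0$ as $u\to0$. Applying the theorem to optimal classifiers gives the following.

**Corollary 4.2.** *If two metrics on $n$ individuals satisfy $|d-d'|\le\delta$, then $|\mathrm{opt}(d)-\mathrm{opt}(d')|\le\omega(\delta\sqrt n)$.*

We first prove a version whose constant depends on the dimension of the target. We then cut the population into parts on which $f$ is nearly of bounded dimension, and glue the repaired parts together.

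### 4.1 Targets of bounded dimension

**Proposition 4.1.** *For every $k$ and $0<\epsilon<1$ there is a constant $C(k,\epsilon)\ge1$ with the following property. Let $f$ be a map with slack $\delta$ from an $n$-point metric space to a normed space of dimension at most $k$. Then $f$ is within uniform distance $C(k,\epsilon)\,\delta\sqrt n$ of a $(1+\epsilon)^2$-Lipschitz map.*

If $f$ is far from Lipschitz, duality provides a vector-valued flow as a certificate. Wherever this flow has rank one on average, it poses a scalar problem, and Fact 2.1 shows that slack gains nothing. So part of the flow has rank at least two over a long range of scales. The next lemma says that such a flow needs quadratically many vertices.

Write $\varphi_t$ for the density of $N(0,tI)$ on $\mathbb R^k$, and $\mu_t=\varphi_t*\mu$ for a measure $\mu$. Euclidean norms are denoted by $|\cdot|$, divergence is taken row by row, and $\sigma_2$ is the second largest singular value.

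**Lemma 4.3.** *Let $k\ge2$ and $K,W\ge1$. Let $\mu,\gamma$ be compactly supported probability measures on $\mathbb R^k$, and let $J$ be a $k\times k$ matrix-valued measure. Suppose that*

1. *$\gamma\le K\mu$, and $\gamma$ is supported on $n$ balls of radius $K$;*
2. *$|J|\le K\mu$ and $|\operatorname{div}J|\le K\mu/W$;*
3. *$\displaystyle\int_1^{W^2}\!\!\int_{\mathbb R^k}\big(\gamma_t-K\sigma_2(J_t)\big)_+\,dz\,\frac{dt}t\le K$.*

*Then $W\le C\sqrt n$, where $C$ depends only on $k$ and $K$.*

The lemma is proved in Appendix A.

*Proof of Proposition 4.1.* Scale so that $\delta=1$. By Fact 2.1 we may assume that the dimension is $k\ge2$. In this proof $\|\cdot\|$ is the norm of the target, $\|\cdot\|_*$ is its dual, and constants $C$ depend only on $k,\epsilon$.

Choose an Auerbach basis, so that $\|v\|_\infty\le\|v\|\le\|v\|_1$. Applying Fact 2.1 to each coordinate gives a $k$-Lipschitz map $\tilde f$ within distance $k$ of $f$. Orient each pair $e=(x,y)$ arbitrarily, and write $d_e=d(x,y)$ and $\partial_eh=h(y)-h(x)$. Then
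$$\|\partial_e\tilde f\|\le\min\{kd_e,\ d_e+2k+1\}\le d_e+3k\min\{d_e,1\}.\tag{1}$$

*The dual flow.* Let $R$ be the uniform distance from $\tilde f$ to the closed convex set $\mathcal L$ of $(1+\epsilon)^2$-Lipschitz maps, and assume $R>0$. By separation, there are dual vectors $\rho(x)$ with $\sum_x\|\rho(x)\|_*=1$ and
$$R=\langle\rho,\tilde f\rangle-\sup_{h\in\mathcal L}\langle\rho,h\rangle,\qquad\text{where }\langle\rho,h\rangle=\sum_x\langle\rho(x),h(x)\rangle .$$
Since $\mathcal L$ contains all constant maps, $\sum_x\rho(x)=0$.

Put $d^*_e=d_e+\epsilon\min\{d_e,1\}$. Let $g$ maximize $\langle\rho,g\rangle$ subject to $\|\partial_eg\|\le d_e^*$ for all $e$, and call the maximum $W$. By the Hahn–Banach theorem there are dual vectors $F_e$, with norms $w_e=\|F_e\|_*$, such that
$$\langle\rho,h\rangle=\sum_e\langle F_e,\partial_eh\rangle\quad\text{for all }h,\qquad\sum_ew_ed_e^*=W.\tag{2}$$
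Taking $h=g$ shows that $\langle F_e,\partial_eg\rangle=w_ed^*_e$ for every $e$.

Let $G=\sum_ew_e\min\{d_e,1\}\le W$. Since $(1+\epsilon)g\in\mathcal L$, equations (1) and (2) give
$$0<R\le W+3kG-(1+\epsilon)W .$$
Hence $R\le3kW$ and $G\ge\eta W$, where $\eta=\epsilon/(3k)$. It remains to show that $W\le C\sqrt n$. We may assume $W\ge1$.

*The flow as a measure.* For $e=(x,y)$, let $\lambda_e$ be the uniform probability measure on the segment $[g(x),g(y)]$. Define
$$J=\frac1W\sum_eF_e(\partial_eg)^{\top}\lambda_e,\qquad\ell=\frac1W\sum_ew_ed_e^*\lambda_e,\qquad\Gamma=\frac1W\sum_{e:\,d_e\le2/\eta}w_e\min\{d_e,1\}\lambda_e .$$
Let $\varrho$ be the probability measure that places mass $\|\rho(x)\|_*$ at $g(x)$ for each $x$.

The measure $\ell=\operatorname{tr}J$ has mass one, and $|J|\le C\ell$. Apply (2) to $h=(\chi\circ g)v$, for a test function $\chi$ and a vector $v$. This shows that $\operatorname{div}J$ is the sum of the point masses $-\rho(x)/W$ at $g(x)$, so $|\operatorname{div}J|\le C\varrho/W$.

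Pairs with $d_e>2/\eta$ contribute at most $\eta W/2$ to $G$. Thus $\Gamma\le\ell$ has mass at least $\eta/2$. It is supported within distance $C$ of the $n$ points $g(x)$.

**Claim 4.4.** *There are functions $\mathrm{err}_t\ge0$ with $\int\mathrm{err}_t\le1/W+C/\sqrt t$ such that*
$$\epsilon\,\Gamma_t\le C\sigma_2(J_t)+\mathrm{err}_t .$$

*Proof.* Fix $z$ and $t$. Put $\chi=\varphi_t(z-\cdot)$ and $\chi_e=\int\chi\,d\lambda_e$. Let $\|v\|\le1$ and $\|\xi\|_*\le1$. The real function $\langle\xi,g\rangle$ has slack $1$. By Fact 2.1 it equals $\psi+b$, with $\psi$ Lipschitz and $0\le b\le1$. Hence
$$v^\top J_t(z)\xi=\frac1W\sum_e\langle F_e,v\rangle\chi_e\,\partial_e\psi+\frac1W\sum_e\langle F_e,v\rangle\chi_e\,\partial_eb .$$
The first term is at most $\frac1W\sum_ew_ed_e\chi_e\le\ell_t(z)-\epsilon\Gamma_t(z)$.

For the second, interpolate $b$ linearly along each segment and integrate by parts. This gives
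$$\big|\chi_e\,\partial_eb-\partial_e\big(b\cdot(\chi\circ g)\big)\big|\le|\partial_eg|\int|\nabla\chi|\,d\lambda_e .$$
By (2) with $h=b\cdot(\chi\circ g)v$, the second term is at most
$$\mathrm{err}_t(z):=\varrho_t(z)/W+C\,(|\nabla\varphi_t|*\ell)(z).$$
This function has the stated integral.

Write $\|B\|_{\rm op}$ for the maximum of $v^\top B\xi$ over $v,\xi$ as above. We have shown that
$$\epsilon\Gamma_t\le\operatorname{tr}J_t-\|J_t\|_{\rm op}+\mathrm{err}_t .$$
The function $B\mapsto\operatorname{tr}B-\|B\|_{\rm op}$ is $C$-Lipschitz. It is nonpositive when $B=Fu^\top$, because $\langle F,u\rangle\le\|F\|_*\|u\|$. Every $B$ is within $C\sigma_2(B)$ of such a matrix, and the claim follows. ∎

Let $\mu=(\ell+\varrho)/2$, and let $\gamma$ be $\Gamma$ normalized to mass one. Since
$$\int_1^{W^2}\Big(\frac1W+\frac C{\sqrt t}\Big)\frac{dt}t\le\frac{2\ln W}W+2C,$$
all hypotheses of Lemma 4.3 hold with some $K=K(k,\epsilon)$. Therefore $W\le C\sqrt n$, which proves the proposition. ∎

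### 4.2 Partitioning the population

Let $B(x,r)$ denote the closed ball in $V$. We use the following standard partition.

**Lemma 4.5 ([CKR04, FRT04]; see [MN07, Lemma 3.1]).** *For every $D>0$, a finite metric space has a random partition into sets of diameter at most $D$ that separates any two points $x,y$ with probability at most*
$$O(1)\cdot\frac{d(x,y)}D\Big(1+\ln\frac{|B(x,D)|}{|B(x,D/8)|}\Big).$$

We need a partition in which each part $P$ comes with an error allowance $s(P)$. The allowance must be large enough to pay for Proposition 4.1, yet small on average where parts meet. Write $P_x$ for the part containing $x$.

**Lemma 4.6.** *Let $\Lambda\ge2^{10}$ be an integer and let $b>0$. Every $n$-point metric space has a random partition, with a number $s(P)$ attached to each part, such that:*

1. *$b\sqrt{|P|}\le s(P)\le\Lambda b\sqrt n$ for every part $P$.*
2. *For every part $P$ there is a set $N\subseteq V$ of at most $\Lambda^3$ points, of diameter at most $\Lambda s(P)$, such that each point of $P$ is within $3s(P)$ of $N$.*
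3. *For all $x,y$, with an absolute constant $c_0$,*
$$\mathbb E\big[(s(P_x)+s(P_y))\,\mathbf 1\{P_x\ne P_y\}\big]\le\frac{c_0}{\ln\Lambda}\,d(x,y).$$

*Proof.* For $i\ge0$ put
$$r_i=\Lambda^{1-i}b\sqrt n,\qquad p_i(x)=\Big(\frac{b^2|B(x,r_i)|}{r_{i+1}^2}\Big)^{1/\log_2\Lambda}.$$
Then $p_0\le1$, $p_{i+1}\le4p_i$, and $p_i\to\infty$. Call $x$ *steady* at stage $i$ if $p_i(x)\le1$ and $p_{i+1}(x)\ge p_i(x)/2$. Equivalently,
$$b\sqrt{|B(x,r_i)|}\le r_{i+1}\qquad\text{and}\qquad|B(x,r_i)|\le\Lambda^3|B(x,r_{i+1})|.\tag{3}$$

At each stage $i=0,1,\dots$, draw independently:

- a uniform number $U_i\in[0,1]$;
- a radius $s_i\in[r_i/\Lambda,\ r_i/\sqrt\Lambda]$ with density $2/(s\ln\Lambda)$;
- a partition $\mathcal Q_i$ from Lemma 4.5 with $D=r_i/2$.

Let $Z_i$ be the set of all steady points $z\in V$ with $p_{i+1}(z)\ge U_i$. Assign to stage $i$ every still unassigned point within distance $s_i$ of $Z_i$. Split these points into parts according to $\mathcal Q_i$, and give each part the number $s_i$.

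At the first $i$ with $p_{i+1}(x)>1$, the point $x$ surely belongs to $Z_i$. So it is assigned by then.

*Properties 1 and 2.* Let $P$ be created at stage $i$, and let $Z$ consist of the points of $Z_i$ within $s_i$ of $P$. The set $P\cup Z$ has diameter at most $9r_i/16$. So for each $z\in Z$, the ball $B(z,r_i)$ contains $P$ and every ball $B(z',r_{i+1})$ with $z'\in Z$. The first inequality in (3) now gives Property 1.

Let $N$ be a maximal subset of $Z$ with pairwise distances greater than $2r_{i+1}$. The balls $B(z,r_{i+1})$ for $z\in N$ are disjoint. Applying the second inequality in (3) to the one with fewest points gives $|N|\le\Lambda^3$. The diameter of $N$ is at most $r_i\le\Lambda s_i$, and each point of $P$ is within $s_i+2r_{i+1}\le3s_i$ of $N$.

*Counting exposures.* Say that $x$ is *exposed* at stage $i$ if it is unassigned when the stage begins and $d(x,Z_i)\le r_i/\sqrt\Lambda$. We claim that the expected number of exposures of $x$ is at most $72$.

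Let $\pi_i$ be the probability that $x$ is unassigned when stage $i$ begins, and abbreviate $p_i=p_i(x)$. If $z\in Z_i$ exposes $x$, then $B(z,r_{i+1})\subseteq B(x,r_i)$. It follows that $U_i\le p_{i+1}(z)\le4p_i$. The expected number of exposures is thus at most $4\Sigma$, where $\Sigma=\sum_i\pi_ip_i$ is a finite sum.

Whenever $\pi_i>0$ we have $p_i\le1$. If $x$ is not steady, then $\pi_{i+1}p_{i+1}\le\pi_ip_i/2$. If $x$ is steady, it belongs to $Z_i$ with probability at least $p_i/2$, so
$$\pi_{i+1}p_{i+1}\le4\pi_ip_i\le8(\pi_i-\pi_{i+1}).$$
Summing over $i$ gives $\Sigma\le1+\Sigma/2+8$. Hence $\Sigma\le18$, which proves the claim.

*Property 3.* We charge the pair $x,y$ to the first stage $i$ that assigns either point. At that stage $s(P_x)+s(P_y)\le2s_i$. Condition on the earlier stages and on $U_i$, with both points unassigned. If neither is exposed, there is no charge. Suppose that $x$ is exposed by $z\in Z_i$; the other case is symmetric. The pair can be separated in two ways.

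First, exactly one point may be assigned. Then $s_i$ lies between $d(x,Z_i)$ and $d(y,Z_i)$, an interval of length at most $d(x,y)$. The expected charge is at most $4d(x,y)/\ln\Lambda$.

Second, $\mathcal Q_i$ may separate the points. We have $B(x,r_i/2)\subseteq B(z,r_i)$ and $B(x,r_i/16)\supseteq B(z,r_{i+1})$. By (3) and Lemma 4.5, the expected charge is at most
$$O(1)\cdot\frac{r_i}{\sqrt\Lambda}\cdot\frac{d(x,y)}{r_i}\,(1+3\ln\Lambda)=O\Big(\frac{d(x,y)}{\ln\Lambda}\Big).$$
Multiplying by the expected number of exposures of $x$ and $y$ completes the proof. ∎

### 4.3 Any number of outcomes

The last ingredient is the uniform approximation property of $\ell_1$ [PR75], in a form that preserves coordinate sums.

**Lemma 4.7.** *For every $K$ and $\beta>0$ there is an integer $k(K,\beta)$ with the following property. For any finite $A$ and any $v_1,\dots,v_K\in\mathbb R^A$, some linear map $\Pi$ on $\mathbb R^A$ has rank at most $k(K,\beta)$, has norm at most $1$, preserves coordinate sums, and satisfies $\|\Pi v_i-v_i\|\le\beta\max_j\|v_j\|$ for all $i$.*

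*Proof.* Normalize so that $\max_j\|v_j\|=1$. Put $\pi(a)=1/|A|+\sum_i|v_i(a)|$, which has total mass at most $2K+1$. Divide $[-1,1]$ into $\lceil2(K+1)/\beta\rceil$ equal intervals. Put two outcomes in the same class if, for every $i$, their ratios $v_i(a)/\pi(a)$ lie in the same interval. The number of classes is bounded in terms of $K$ and $\beta$.

For $a$ in a class $I$, set $(\Pi v)(a)=\pi(a)v(I)/\pi(I)$. This map preserves sums and does not increase norms. Moreover $|(\Pi v_i-v_i)(a)|\le\beta\pi(a)/(K+1)$. Summing over $a$ gives the bound. ∎

*Proof of Theorem 4.1.* Assume $\delta>0$ and $\epsilon<1$. Choose $\Lambda\ge2^{10}$ with $c_0/\ln\Lambda\le\epsilon$, and let $k=k(\Lambda^3,1/(2\Lambda))$. Apply Lemma 4.6 with $b=C(k,\epsilon)\,\delta$.

Consider a part $P$ with its set $N$ and allowance $s=s(P)\ge\delta$. Fix $z_0\in N$ and put $v_x=f(x)-f(z_0)$. For $z\in N$ we have $\|v_z\|\le2\Lambda s$. Lemma 4.7 therefore gives a map $\Pi$ with $\|\Pi v_z-v_z\|\le s$ on $N$. Each $x\in P$ has some $z\in N$ with $\|v_x-v_z\|\le4s$, so
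$$\|\Pi v_x-v_x\|\le9s .$$

The map $x\mapsto\Pi v_x$ has slack $\delta$. Its values lie in a space of zero-sum vectors of dimension at most $k$. By Proposition 4.1, on $P$ it is within $b\sqrt{|P|}\le s$ of a $(1+\epsilon)^2$-Lipschitz map into that space. Adding $f(z_0)$ gives a $(1+\epsilon)^2$-Lipschitz map $g_P$ from $P$ to the affine hull of $\Delta(A)$, with
$$\|g_P(x)-f(x)\|\le10s(P)\qquad\text{for all }x\in P.$$
We may take $g_P$ to depend only on $(P,N)$, of which there are finitely many.

Define $g(x)=\mathbb E\,g_{P_x}(x)$. Then $\|g(x)-f(x)\|\le10\Lambda b\sqrt n$. When $P_x\ne P_y$,
$$\|g_{P_x}(x)-g_{P_y}(y)\|\le d(x,y)+11\big(s(P_x)+s(P_y)\big).$$
Taking expectations and using Property 3, we get
$$\|g(x)-g(y)\|\le\big((1+\epsilon)^2+11\epsilon\big)d(x,y)\le(1+14\epsilon)\,d(x,y).$$
Fact 2.2 now gives a Lipschitz classifier within $14\epsilon+10\Lambda C(k,\epsilon)\,\delta\sqrt n$ of $f$. Both $\Lambda$ and $k$ depend only on $\epsilon$. Replacing $\epsilon$ by $\epsilon/14$ finishes the proof. ∎

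**Open Question 4.1.** What is the best modulus $\omega$? In particular, is it bounded by a positive power of its argument?

## 5 Fair Affirmative Action

Let $V$ be the disjoint union of groups $S$ and $T$, each with the uniform distribution. Let $\nu$ be a Lipschitz classifier on $T$.

**Definition 5.1 (Affirmative extension).** A classifier $M$ on $V$ is an *affirmative extension* of $\nu$ if it agrees with $\nu$ on $T$, is Lipschitz on $S$, and satisfies statistical parity, meaning $\mathbb E_{x\in S}M(x)=\mathbb E_{y\in T}M(y)$. The *violation* of any classifier $M$ on $V$ is
$$\mathrm{viol}(M)=\mathbb E_{x\in S}\max_{y\in T}\big[\|M(x)-M(y)\|-d(x,y)\big].$$

The Earthmover distance $d_{\rm EM}(S,T)$ is the minimum of $\mathbb E\,d(X,Y)$ over couplings $(X,Y)$ of the groups. The distance $d_{\rm EM+L}(S,T)$ is the same minimum over couplings in which the law of $Y$ given $X=x$ is a Lipschitz function of $x$. The construction of [DHPRZ12, Propositions 4.1 and 4.2], with bias zero, gives an affirmative extension with
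$$\mathrm{viol}(M)\le d_{\rm EM+L}(S,T).\tag{4}$$

We ask how far (4) can be improved for nearly identical groups. Call $S$ and $T$ *$\delta$-close* if some coupling always has $d(X,Y)\le\delta$. This implies $d_{\rm EM}(S,T)\le\delta$.

**Theorem 5.1.** *Every Lipschitz classifier $\nu$ on $T$ has an affirmative extension with*

1. *$\mathrm{viol}(M)\le d_{\rm EM}(S,T)$, if there are two outcomes;*
2. *$\mathrm{viol}(M)\le\delta+2\omega\big(2\delta\sqrt{|S|}\big)$, for any number of outcomes, if the groups are $\delta$-close.*

*Proof.* Suppose that $g$ is a Lipschitz classifier on $S$ with mean $p$, and let $q$ be the mean of $\nu$. Post-process the outcomes on $S$ using a maximal coupling of $p$ and $q$. This preserves the Lipschitz condition and achieves parity. It changes the outcome of a random member of $S$ with probability $\|p-q\|$, so it raises the violation by at most that amount.

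With two outcomes, identify distributions with numbers in $[0,1]$ and take $g(x)=\min\{1,\min_{y\in T}(\nu(y)+d(x,y))\}$. This is a Lipschitz extension of $\nu$ to $V$. Its violation is at most zero, and $\|p-q\|\le d_{\rm EM}(S,T)$.

For $\delta$-close groups, let $f(x)=\mathbb E[\nu(Y)\mid X=x]$. Then $f$ has mean $q$ and slack $2\delta$, and $\|f(x)-\nu(y)\|\le d(x,y)+\delta$ for all $y\in T$. By Theorem 4.1, the nearest Lipschitz classifier $g$ on $S$ is within $\alpha=\omega(2\delta\sqrt{|S|})$ of $f$. Its violation is at most $\delta+\alpha$, and $\|p-q\|\le\alpha$. ∎

**Remark 5.1.** This can be much stronger than (4). Give each of the $n$ members $x$ of $S$ a twin $x'\in T$ at distance $\delta\le\frac12$, and let all other distances be $\frac12$. Any Lipschitz family of distributions $\mu_x$ on $T$ has $\mu_x(x')\le\mu_{x_0}(x')+\frac12$ for a fixed $x_0$. Averaging over $x$ gives $d_{\rm EM+L}(S,T)\ge\frac14-\frac1{2n}$, however small $\delta$ is.

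Our lower bound holds even if parity is dropped and the classifier on $T$ may be changed. Let $\mathrm{excess}(M)$ be the average loss of $M$ on $T$ minus the optimum of the Fairness LP on $T$ alone.

**Theorem 5.2.** *Let $0<\delta,\epsilon<1$ and $n\ge4$. In each case below there is an instance of diameter at most $1$, with $\delta$-close groups, in which the bound holds for every classifier $M$ that is Lipschitz on $S$.*

1. *With three outcomes and $|S|=|T|\le n$,*
$$\mathrm{viol}(M)+\mathrm{excess}(M)\ge\tfrac1{36}\min\{1,2\delta\sqrt n\}-\delta .$$
2. *With $\lceil(6/\epsilon)^8\rceil$ outcomes and sufficiently large groups,*
$$\mathrm{viol}(M)+\mathrm{excess}(M)\ge1-2\epsilon-\delta .$$

*Proof.* Let $(S,d,L)$ be the instance of Theorem 3.1 or Theorem 3.2, with parameter $2\delta$. Attach to each $x\in S$ a twin $x'$, by an edge of length $\delta$, and give it the same losses. Let $T$ be the set of twins, and use shortest-path distances. The metric on $T$ is then a copy of $d+2\delta$. Truncate all distances at $1$, which does not change the set of Lipschitz classifiers.

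Choosing $y=x'$ in the definition of violation gives
$$\mathbb E_{x\in S}\|M(x)-M(x')\|\le\mathrm{viol}(M)+\delta .$$
The loss of $M$ on $S$ is at least $\mathrm{opt}(d)$, so its loss on $T$ is at least $\mathrm{opt}(d)-\mathrm{viol}(M)-\delta$. Subtracting $\mathrm{opt}(d+2\delta)$ gives both bounds. ∎

Take $\nu$ to be optimal on $T$, so that its extensions have no excess loss. The first bound shows that, with three outcomes, no function of $d_{\rm EM}$ that tends to zero with it can replace $d_{\rm EM+L}$ in (4). Together with Theorem 5.1, it places the threshold at $\delta\asymp|S|^{-1/2}$. In the second case $d_{\rm EM+L}\le1$, while every extension has violation at least $1-2\epsilon-\delta$. So no method of extension improves (4) by a constant factor in general.

## 6 Discussion and Future Directions

We have shown that, with three or more outcomes, the additive precision required of a fairness metric in the worst case is set by the number of people classified. We close with two directions.

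### 6.1 On Learning the Metric

For yes/no decisions, a fixed additive accuracy is a reasonable goal when learning a metric. With more outcomes, a fixed accuracy still gives approximate fairness, but it need not predict what exact fairness will cost in a large population. Multiplicative accuracy, the criterion in [DHPRZ12, Section 6.1.3], avoids this problem when the distortion is close to one. It would be useful to know which natural populations tolerate larger additive errors. Small doubling dimension is not enough, since the example of Theorem 3.1 lies in three-dimensional $\ell_1$.

### 6.2 Other Probability Metrics

Proposition 4.1 holds for every finite-dimensional norm. The passage to unbounded dimension uses the structure of $\ell_1$ only through Lemma 4.7. Does the constant in Proposition 4.1 need to depend on the dimension at all? And does the threshold $n^{-1/2}$ also hold for the relative $\ell_\infty$ metric, where the Lipschitz condition generalizes differential privacy?

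## A Proof of Lemma 4.3

We first select a part of $\gamma$ that sees rank at least two at almost all scales. We then bound the growth of its entropy under Gaussian smoothing. Steps 2–4 follow the method of [DGPR26, Sections 3 and 4].

Constants $C$ depend only on $k$ and $K$. All measures have compact support, so their smoothings have Gaussian tails, and the derivatives of the ratios below grow at most polynomially. This justifies each integration by parts. Put $B_t=J_t/\mu_t$, so that $|B_t|\le K$.

**Step 1: Selecting a measure.** We find a probability measure $\nu\le2\gamma$ such that
$$\int_1^{W^2}\nu_t(\Omega_t)\,\frac{dt}t\le8+4K,\qquad\text{where }\Omega_t=\Big\{z:\sigma_2(B_t(z))<\frac1{8K}\Big\}.\tag{5}$$

Let $h=d\gamma/d\mu$ and $h_t=\gamma_t/\mu_t$. Let $Y_t$ be Brownian motion started at $X$. When $X\sim\mu$, we have $h_t(Y_t)=\mathbb E[h(X)\mid Y_u,\ u\ge t]$, a bounded continuous martingale in reversed time. Let $\mathcal E$ be the event that $h_t(Y_t)\le\frac14$ for some $t\in[1,W^2]$. Optional stopping at the largest such $t$ gives
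$$\int\Pr[\mathcal E\mid X=x]\,d\gamma(x)=\mathbb E[h(X)\mathbf 1_{\mathcal E}]\le\tfrac14 .$$
Thus the set $Z=\{x:\Pr[\mathcal E\mid X=x]\le\frac12\}$ has $\gamma(Z)\ge\frac12$. Let $\nu$ be $\gamma$ conditioned on $Z$.

Fix a starting point $x\in Z$, and put
$$N=\int_1^{W^2}\mathbf 1\{h_t(Y_t)\le\tfrac14\}\,\frac{dt}t,\qquad q_t=\Pr[h_t(Y_t)\le\tfrac14].$$
Gebelein's inequality [Geb41] states that functions of two jointly Gaussian standard vectors with cross-covariance $rI$ have correlation at most $|r|$. So for $s\le t$, the indicators at times $s$ and $t$ have covariance at most $\sqrt{s/t}\,(q_s+q_t)/2$. Integrating gives $\operatorname{Var}N\le4\,\mathbb EN$. If $\mathbb EN>0$, Chebyshev's inequality yields
$$\tfrac12\le\Pr[N=0]\le4/\mathbb EN .$$
Hence $\mathbb EN\le8$. Averaging over $x\sim\nu$ bounds the contribution of $\{h_t\le\frac14\}$ to (5) by $8$.

On the rest of $\Omega_t$ we have $K\sigma_2(J_t)<\mu_t/8<\gamma_t/2$. There $\nu_t\le2\gamma_t\le4(\gamma_t-K\sigma_2(J_t))_+$, and the third hypothesis completes the proof of (5).

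**Step 2: An energy bound.** Let $a_t=(a\mu)_t/\mu_t$ for a bounded function $a$. The heat equation gives $\partial_ta_t=\frac12\Delta a_t+\nabla\ln\mu_t\cdot\nabla a_t$. Hence, for smooth $\Phi$,
$$\frac d{dt}\int\Phi(a_t)\,\mu_t=-\frac12\int\Phi''(a_t)\,|\nabla a_t|^2\mu_t .$$
Apply this with $\Phi(a)=a^2$ to the entries of $B_t$. Apply it also with $\Phi(a)=a\ln a$ to $u_t=\nu_t/\mu_t\in(0,2K]$. In both cases $\Phi$ is bounded on the relevant range. Using $\nu_t\le2K\mu_t$, we obtain
$$\int_1^{W^2}\!\!\int e_t^2\,\nu_t\,dz\,dt\le C,\qquad\text{where }e_t=|\nabla B_t|+|\nabla\ln u_t|+\frac1W.\tag{6}$$

**Step 3: Fisher information.** Choose a smooth function $\psi$ with $\lambda\psi(\lambda)^2\le1$ for $\lambda\ge0$, and with equality for $\lambda\ge(8K)^{-2}$. Put $P=\psi(B_tB_t^\top)B_t$, a smooth function of $B_t$. Then $P^\top P\preceq I$ everywhere, and $\operatorname{tr}P^\top P\ge2$ outside $\Omega_t$.

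For a vector field $p$, write $Dp=\operatorname{div}(\nu_tp)/\nu_t$. Each row $b$ of $B_t$ satisfies
$$Db=\frac{\operatorname{div}(\mu_tb)}{\mu_t}+b\cdot\nabla\ln u_t ,$$
so $|Db|\le Ce_t$ by the second hypothesis. The rows $p_i$ of $P$ are combinations of the rows of $B_t$, with coefficients that are smooth functions of $B_t$. Therefore $|Dp_i|+|\nabla p_i|\le Ce_t$.

Let $H=-\nabla^2\ln\nu_t$. Two integrations by parts give
$$\int p_i^\top Hp_i\,\nu_t=\int\Big((Dp_i)^2-\operatorname{tr}\big((\nabla p_i)^2\big)\Big)\nu_t\le C\int e_t^2\,\nu_t .$$
Also, with $X\sim\nu$, we have $H(z)=I/t-\operatorname{Cov}(X\mid Y_t=z)/t^2\preceq I/t$. The Fisher information of $\nu_t$ therefore satisfies
$$\begin{aligned}\mathcal I(t)=\int(\operatorname{tr}H)\,\nu_t&=\int\operatorname{tr}\big(H(I-P^\top P)\big)\,\nu_t+\sum_i\int p_i^\top Hp_i\,\nu_t\\&\le\frac{k-2+2\nu_t(\Omega_t)}t+C\int e_t^2\,\nu_t .\end{aligned}$$

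**Step 4: Entropy.** The differential entropy $\mathcal H(t)=-\int\nu_t\ln\nu_t$ has derivative $\mathcal I(t)/2$. By (5) and (6),
$$\mathcal H(W^2)-\mathcal H(1)\le(k-2)\ln W+C .$$
Convolution does not decrease entropy, so comparison with $\varphi_{W^2}$ gives $\mathcal H(W^2)\ge k\ln W$. By the first hypothesis, $\nu_1$ is a mixture of at most $n$ distributions of variance at most $C$, so $\mathcal H(1)\le\ln n+C$. Combining these bounds gives $2\ln W\le\ln n+C$. ∎
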